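\documentclass{article}
\usepackage{amssymb,amsthm,amsmath,enumitem}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\title{A structured SR1 algorithm is nearly optimal among deterministic
first-order methods for regular constrained nonlinear least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study how many evaluations of functions and Jacobians a
deterministic algorithm needs to find an $\eps$-critical point of a nonlinear
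least-squares problem with nonlinear equalities, linear equalities and bounds.
The residuals and all derivatives up to order three are bounded. If nonlinear
constraints are present, they satisfy a uniform linear independence condition
near the feasible set, where the algorithm starts. Let $d$ be the number of
variables minus the number of linear equalities. We show that an augmented
Lagrangian method with a shifted structured SR1 update needs
$O(\sqrt d\,\eps^{-3/2})$ evaluations, uniformly over all sufficiently large
penalty parameters. We then prove that, for $d$ larger than a constant times
$\ln^2(1/\eps)$, every deterministic algorithm needs at least a constant times
$\min\{\sqrt{d/\ln d}\,\eps^{-3/2},\eps^{-2}\}$ evaluations. The hard problems
have one residual and no nonlinear constraint. Their feasible set is a polytope,
with many facets, that is given to the algorithm in full. A Levenberg--Marquardt
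variant of the method needs $O(\eps^{-2})$ evaluations, so the deterministic
complexity of the class is determined up to a factor $\sqrt{\ln d}$ throughout
this range of $d$.
\end{abstract}

\noindent\textbf{Keywords:} constrained nonlinear least squares, structured
quasi-Newton update, evaluation complexity, lower bounds.

\section{Introduction}

This paper concerns the cost of solving the nonlinear least-squares problem
\begin{equation}\label{pb}
\min_{x\in\RR^n}\ f(x)=\tfrac12\|r(x)\|^2
\quad\text{s.t.}\quad c(x)=0,\quad x\in\Omega,
\end{equation}
where $\Omega=\{x\mid Ax=b,\ l\le x\le u\}$ and $A\in\RR^{m\times n}$ has rank
$m<n$. We put $d=n-m$, and write $J$ and $C$ for the Jacobians of $r$ and $c$.
With the Lagrangian $\calL(x,\lambda)=f(x)+\inner{\lambda}{c(x)}$ and the normal
cone $\calN_\Omega(x)$, a point $x\in\Omega$ is \emph{$\eps$-critical} if, for
some $\lambda$,
\begin{equation}\label{eq:crit}
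\chi(x,\lambda):=\dist\big(-\nabla_x\calL(x,\lambda),\calN_\Omega(x)\big)\le\eps
\quad\text{and}\quad\|c(x)\|\le\eps .
\end{equation}
An \emph{evaluation} returns $r$, $c$, $J$ and $C$ at one point. We count the
evaluations up to the first one made at an $\eps$-critical point. The polyhedron
is known, and all other work is free. This is the relevant measure when the
residuals come from a simulation.

The Gauss--Newton method ignores the curvature of $r$ and $c$. Structured
quasi-Newton methods estimate it from differences of Jacobians
\cite{dgw,fx,tapia}. Borie, Bastin and Dellacherie \cite{bbd} bring this approach
to \eqref{pb}, with an SR1 update for the augmented Lagrangian. They prove
convergence without a rate, under an assumption on the size of the Hessian
approximations. In their experiments the correction saves evaluations on most
problems with large residuals. Two questions follow. How many evaluations can
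such a correction be guaranteed to save? Could another use of the same
derivatives save more?

With nonlinear constraints, the usual guarantee for methods based on first
derivatives is $O(\eps^{-2})$ \cite{cgt11,bn}, and the order $\eps^{-3/2}$ is
obtained with second derivatives \cite{cgt15}. The stopping tests and constraint
qualifications vary among these works; see \cite{gg} for penalty methods. More is
known without constraints, when the Hessian is Lipschitz continuous. Up to
logarithms, $O(\eps^{-7/4})$ gradients suffice in any dimension \cite{guilty}, and
accelerated quasi-Newton methods need $O(d^{1/4}\eps^{-13/8})$ \cite{jmp,marumo}.
By reusing finite-difference Hessians, Doikov and Grapiglia \cite{dg} obtain
$O(\sqrt d\,\eps^{-3/2})$. Their method allows a convex composite term, and it is
the closest precedent for our upper bound. For unconstrained problems, the factor
$\sqrt d$ can be lowered to $d^{1/3}$, again up to logarithms \cite{absz}.

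The lower bounds we know do not capture this dependence on $d$. Those of Carmon,
Duchi, Hinder and Sidford \cite{cdhs} use at least one dimension per evaluation.
Those of \cite{vavasis,bm} apply in low dimension, to functions with a Lipschitz
gradient, and do not exceed $\eps^{-1}$. The recent preprint \cite{barrier}
obtains the order $\eps^{-2}$ for constrained problems with higher-order
smoothness, by hiding a high-dimensional feasible cone behind a projection
oracle. We are not aware of matching bounds in both $d$ and $\eps$, or of a
guarantee below $\eps^{-2}$ for a secant method on nonconvex problems with
nonlinear constraints.

We answer both questions for deterministic algorithms, under the smoothness and
regularity conditions of Assumptions~\ref{as:smooth} and~\ref{as:reg}.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item We give a structured SR1 method that makes one evaluation per iteration and
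stops after $O(\sqrt d\,\eps^{-3/2})$ evaluations (Theorem~\ref{th:upper}).
Nothing is assumed about the Hessian approximations. The penalty parameters may
be chosen freely above a threshold. The method differs from that of \cite{bbd}:
it has a single loop, least-squares multipliers, a cubic regularization, and a
diagonal shift in the update. A variant without secant updates needs
$O(\eps^{-2})$ evaluations.
\item We prove that, once $d$ exceeds a constant times $\ln^2(1/\eps)$, every
deterministic algorithm needs a constant times
\[
\min\big\{\sqrt{d/\ln d}\;\eps^{-3/2},\ \eps^{-2}\big\}
\]
evaluations on some problem of the class (Theorem~\ref{th:lower}). This is the
main result. It holds even if evaluations outside $\Omega$ are allowed. The hard
polytope has many facets, so that $n$, which includes slack variables, is much
larger than $d$.
\end{enumerate}
In this range of $d$, the structured update is therefore optimal up to
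$\sqrt{\ln d}$ when $d\le1/\eps$. When $d\ge\eps^{-1}\ln(1/\eps)$, no
deterministic correction improves on the order $\eps^{-2}$. Moreover, the
unconstrained bounds $\eps^{-7/4}$, $d^{1/4}\eps^{-13/8}$ and
$d^{1/3}\eps^{-3/2}$ cannot be extended to general polyhedra by a deterministic
method.

Norms are Euclidean, or induced by the Euclidean norm for matrices and for $j$th
derivatives $D^j$. The vectors $e_j$ form the standard basis, and $P_V$ is the
orthogonal projector onto a subspace $V$. The letter $\kappa$ stands for positive
constants that may change from line to line.

Section~\ref{sec:algo} describes the method and Section~\ref{sec:conv} analyzes
it. Section~\ref{sec:lower}, which is independent of that analysis, proves the
lower bound.

\section{The algorithm}\label{sec:algo}

\subsection{Augmented Lagrangian framework}

The problem class is described by one constant $L\ge1$. In this section and the
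next, $\kappa$ depends only on $L$.

\begin{assumption}\label{as:smooth}
The functions $r$ and $c$ are twice continuously differentiable. On $\Omega$, the
norms of $r$, $J$, $C$, $D^2r$ and $D^2c$ are at most $L$, and $D^2r$ and $D^2c$
are $L$-Lipschitz.
\end{assumption}

Let $W(x)$ be the diagonal matrix with entries $\min(1,x_i-l_i,u_i-x_i)$, and set
\[
K(x)=W(x)\begin{pmatrix}A^\top& C(x)^\top\end{pmatrix},\qquad
\calX=\{x\in\Omega\mid\|c(x)\|\le1/L\}.
\]

\begin{assumption}\label{as:reg}
The starting point lies in $\calX$. If nonlinear constraints are present, then
$\|A\|\le L$ and $K(x)^\top K(x)\succeq L^{-2}I$ on $\calX$.
\end{assumption}

The matrix $K(x)$ has full column rank exactly when the rows of $A$ and $C(x)$
remain independent after the variables at a bound are deleted.
Assumption~\ref{as:reg} is thus a uniform form of the rank conditions of
\cite{bbd}. We define least-squares multipliers and a normal step by
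\[
\begin{pmatrix}\xi(x)\\ \lambda(x)\end{pmatrix}=-K^\dagger W\nabla f,\qquad
v(x)=-W(K^\dagger)^\top\begin{pmatrix}0\\ c\end{pmatrix},\qquad
K^\dagger=(K^\top K)^{-1}K^\top,
\]
all quantities being evaluated at $x$. Multiplier functions of this kind go back
to \cite{fletcher,gp}. Without nonlinear constraints, $\lambda$ is absent and
$v=0$.

\begin{lemma}\label{lem:mult}
Suppose that Assumptions~\ref{as:smooth} and~\ref{as:reg} hold, and let
$x,x'\in\calX$. Then
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\|\lambda(x)\|\le\kappa$ and
$\|\lambda(x)-\lambda(x')\|\le\kappa\|x-x'\|$;
\item $\|\lambda-\lambda(x)\|\le L\chi(x,\lambda)$ for every $\lambda$;
\item $v=v(x)$ satisfies $x+v\in\Omega$, $C(x)v=-c(x)$, $\|v\|\le L\|c(x)\|$ and
$\inner{\nabla_x\calL(x,\lambda(x))}{v}=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The maps $K$ and $W\nabla f$ are bounded and Lipschitz. So is $(K^\top K)^{-1}$
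on $\calX$, by the identity $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$. This gives (i).

For (ii), there are $\xi$ and a vector $\theta$ supported on the active bounds
such that $\nabla f+A^\top\xi+C^\top\lambda+\theta$ has norm $\chi(x,\lambda)$.
Since $W\theta=0$, the image of this vector under $K^\dagger W$ is
$(\xi-\xi(x),\lambda-\lambda(x))$, and $\|K^\dagger W\|\le L$.

For (iii), $v=-Wp$, where $p$ lies in the range of $K$, $K^\top p=(0,c)$ and
$\|p\|\le L\|c\|\le1$. Hence $Av=0$, $Cv=-c$ and $|v_i|\le W_{ii}$. The normal
equations make $W(\nabla f+A^\top\xi(x)+C^\top\lambda(x))$ orthogonal to $p$,
which gives the last claim.
\end{proof}

\subsection{Step computation}

At $x_k\in\calX$, we take $\lambda_k=\lambda(x_k)$ and use the model
\[
q_k(s)=\inner{\nabla_x\calL(x_k,\lambda_k)}{s}
+\tfrac12\inner{s}{(J_k^\top J_k+B_k)s}
+\frac{\mu_k}{2}\|c_k+C_ks\|^2+\frac\sigma3\|s\|^3 .
\]
Up to a constant, this is the structured model of the augmented Lagrangian in
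\cite{bbd}, with a cubic term \cite{np} in place of the trust region. The step
must satisfy $x_k+s_k\in\Omega$ and
\begin{equation}\label{eq:step}
q_k(s_k)\le q_k(v(x_k)),\qquad
\dist\big(-\nabla q_k(s_k),\calN_\Omega(x_k+s_k)\big)\le\eps/2 .
\end{equation}
Since $q_k$ is coercive, a projected gradient method with backtracking, started
at $v(x_k)$, finds such a step in finitely many iterations. This requires no
evaluation.

\subsection{Structured Hessian approximation}

Let $\Pi$ be the orthogonal projector onto the null space of $A$, so that
$\tr\Pi=d$. The matrix $B_k=\Pi B_k\Pi$ approximates
\[
S_k=\Pi\Big(\sum_i r_i(x_k)\nabla^2r_i(x_k)
+\sum_i(\lambda_k)_i\nabla^2c_i(x_k)\Big)\Pi .
\]
We use the secant vector of \cite{bbd}, with least-squares multipliers replacing
the shifted ones:
\[
\tilde y_k=\Pi\big((J_{k+1}-J_k)^\top r_{k+1}
+(C_{k+1}-C_k)^\top\lambda_{k+1}\big).
\]
Given a parameter $\gamma$, we put $w_k=(B_k+\gamma\|s_k\|\Pi)s_k-\tilde y_k$ and
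\begin{equation}\label{eq:update}
B_k^+=B_k+2\gamma\|s_k\|\Pi-\frac{w_kw_k^\top}{\inner{w_k}{s_k}},\qquad
B_{k+1}=\begin{cases}B_k^+&\text{if }\tr B_k^+\le\gamma d,\\
\gamma\Pi&\text{otherwise.}\end{cases}
\end{equation}
Fractions with a zero numerator are read as zero. The shifts keep $B_k$ above
$S_k$. Corrections with this purpose appear in \cite{rn}, and their combination
with SR1, a trace potential and restarts is taken from Wang, Fadili and Ochs
\cite{wfo}.

\subsection{Summary and parameter conditions}

The method is stated as Algorithm~\ref{algo}. Its \emph{Levenberg--Marquardt
variant} uses $\sigma=\gamma$ and keeps $B_k=\gamma\Pi$ for all $k$. Both
versions require $\gamma$ to exceed a threshold that depends only on $L$.

\begin{algorithm}[ht]
\caption{Structured SR1 augmented Lagrangian algorithm}\label{algo}
\begin{algorithmic}[1]
\Require $x_0\in\calX$, tolerance $\eps\in(0,1]$, constants $L$ and $\gamma$
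\State Set $\sigma\gets\gamma d$ and $B_0\gets\gamma\Pi$
\State\label{line:rest} While $\|c(x_0)\|>\sigma^{-1/2}$, set
$x_0\gets x_0+L^{-2}v(x_0)$
\For{$k=0,1,2,\ldots$}
\State Choose any $\mu_k\ge\max(\gamma\sigma,\eps^{-1/2})$
\State Compute $s_k$ satisfying \eqref{eq:step} and evaluate at $x_{k+1}=x_k+s_k$
\State Set $\hat\lambda_k\gets\lambda_k+\mu_k(c_k+C_ks_k)$
\State If $(x_{k+1},\hat\lambda_k)$ satisfies \eqref{eq:crit}, \textbf{stop}
\State Compute $B_{k+1}$ by \eqref{eq:update}
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}\label{sec:conv}

Assumptions~\ref{as:smooth} and~\ref{as:reg} hold throughout this section, and
$\gamma$ is large in terms of $L$. In particular $\sigma\ge\gamma\ge L^2$ and
$\|S_k\|\le\gamma/2$ whenever $x_k\in\calX$. We measure progress by
\[
V_k=\calL(x_k,\lambda_k)+2L^4\sigma\|c_k\|^2,
\]
which does not involve $\mu_k$. We also write
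$\chi_{k+1}=\chi(x_{k+1},\hat\lambda_k)$.

\begin{lemma}\label{lem:step}
Suppose that
\begin{equation}\label{eq:inv}
\|c_k\|\le\sigma^{-1/2},\qquad S_k\preceq B_k,\qquad\|B_k\|\le2\sigma .
\end{equation}
Then $|V_k|\le\kappa$, $\|c_{k+1}\|\le\sigma^{-1/2}$, and
\begin{align}
V_{k+1}&\le V_k-\frac\sigma4\|s_k\|^3-\tfrac12\inner{s_k}{(B_k-S_k)s_k}
+\frac{\kappa}{\mu_k}\|s_k\|^2,\label{eq:desc}\\
\chi_{k+1}&\le\tfrac23\eps+2\|(B_k-S_k)s_k\|+4\sigma\|s_k\|^2,\label{eq:res}\\
\|c_{k+1}\|&\le\kappa(\chi_{k+1}+\|s_k\|)/\mu_k+L\|s_k\|^2.\label{eq:feas}
\end{align}
\end{lemma}
\begin{proof}
Write $s=s_k$, $\mu=\mu_k$ and $\hat c=c_k+C_ks$, so that
$\|c_{k+1}-\hat c\|\le L\|s\|^2/2$. Lemma~\ref{lem:mult} gives $|V_k|\le\kappa$
and
\begin{equation}\label{eq:qv}
q_k(s)\le q_k(v(x_k))\le(L^2/2+\sigma+\sigma/3)L^2\|c_k\|^2
\le2L^4\sigma\|c_k\|^2\le2L^4 .
\end{equation}
As $B_k\succeq S_k\succeq-\kappa I$, it follows that
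$\mu\|\hat c\|^2+\sigma\|s\|^3\le\kappa(1+\|s\|+\|s\|^2)$. For large $\gamma$
this forces $\|s\|\le1$, and then $\|s\|\le\kappa\sigma^{-1/3}$ and
$\|\hat c\|\le\kappa(\gamma\sigma)^{-1/2}$. Hence $\|c_{k+1}\|\le\sigma^{-1/2}$,
and $x_{k+1}\in\calX$.

The Hessian of $\calL(\cdot,\lambda_k)$ is $\kappa$-Lipschitz on $\Omega$, and
$\|\lambda_{k+1}-\lambda_k\|\le\kappa\|s\|$. By Taylor's formula,
\begin{multline*}
\calL(x_{k+1},\lambda_{k+1})\le\calL(x_k,\lambda_k)+q_k(s)
-\tfrac12\inner{s}{(B_k-S_k)s}\\
-\frac\mu2\|\hat c\|^2-\frac\sigma3\|s\|^3+\kappa\|s\|^3
+\kappa\|s\|\|\hat c\| .
\end{multline*}
For large $\gamma$ we have $\kappa\le\sigma/24$ and
$2L^4\sigma\|c_{k+1}\|^2\le\mu\|\hat c\|^2/4+\sigma\|s\|^3/24$. Also
$\kappa\|s\|\|\hat c\|\le\mu\|\hat c\|^2/4+\kappa^2\|s\|^2/\mu$. Together with
\eqref{eq:qv}, these bounds give \eqref{eq:desc}.

Up to an error of norm at most $\kappa\|s\|^2$, the vector
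$\Pi(\nabla_x\calL(x_{k+1},\hat\lambda_k)-\nabla q_k(s))$ equals
\[
(S_k-B_k)s-\sigma\|s\|s+\Pi(C_{k+1}-C_k)^\top(\hat\lambda_k-\lambda_k).
\]
The normal cone contains the range of $A^\top$, so \eqref{eq:step} yields
\[
\chi_{k+1}\le\eps/2+\|(B_k-S_k)s\|+2\sigma\|s\|^2
+L\|s\|\|\hat\lambda_k-\lambda_k\| .
\]
Lemma~\ref{lem:mult} gives
$\mu\|\hat c\|=\|\hat\lambda_k-\lambda_k\|\le L\chi_{k+1}+\kappa\|s\|$. This
proves \eqref{eq:feas}. It also proves \eqref{eq:res}, because $L^2\|s\|\le1/4$
for large $\gamma$.
\end{proof}

\begin{lemma}\label{lem:sr1}
The update \eqref{eq:update} is well defined, and \eqref{eq:inv} holds for all
$k$. Moreover $\|(B_k-S_k)s_k\|\le\|w_k\|+2\sigma\|s_k\|^2$ and, for every $N$,
\begin{equation}\label{eq:track}
\sum_{k<N}\frac{\|w_k\|}{\|s_k\|}\le2\sigma\Big(1+\sum_{k<N}\|s_k\|\Big).
\end{equation}
\end{lemma}
\begin{proof}
Condition \eqref{eq:inv} holds for $k=0$. Assume it at $k$, so that
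$\|c_{k+1}\|\le\sigma^{-1/2}$ by Lemma~\ref{lem:step}. Averaging the Hessians of
$r_i$ and $c_i$ along the step shows that $\tilde y_k=\bar Ss_k$, for a symmetric
matrix $\bar S=\Pi\bar S\Pi$ within $\kappa\|s_k\|\le\gamma\|s_k\|$ of both $S_k$
and $S_{k+1}$. Thus
\[
E=B_k+\gamma\|s_k\|\Pi-\bar S\succeq0,\qquad w_k=Es_k .
\]
This gives the bound on $(B_k-S_k)s_k$, and $\inner{w_k}{s_k}>0$ unless $w_k=0$.
The Cauchy--Schwarz inequality gives $E\succeq w_kw_k^\top/\inner{w_k}{s_k}$, so
that $B_k^+\succeq\bar S+\gamma\|s_k\|\Pi\succeq S_{k+1}$. With or without a
restart, $B_{k+1}\succeq S_{k+1}\succeq-\gamma\Pi$ and $\tr B_{k+1}\le\sigma$.
Hence $\|B_{k+1}\|\le2\sigma$, which completes the induction. Finally,
\[
\tr B_{k+1}\le\tr B_k^+\le\tr B_k+2\sigma\|s_k\|-\|w_k\|/\|s_k\| .
\]
Summing and using $|\tr B_k|\le\sigma$ gives \eqref{eq:track}.
\end{proof}

\begin{theorem}\label{th:upper}
Suppose that Assumptions~\ref{as:smooth} and~\ref{as:reg} hold. There is
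$\gamma_0$, depending only on $L$, such that for $\gamma\ge\gamma_0$ and
$\eps\in(0,1]$, Algorithm~\ref{algo} finds an $\eps$-critical point within
\[
1+\lceil L^2\ln(\gamma d)\rceil+\lceil\gamma^{3/2}\sqrt d\,\eps^{-3/2}\rceil
\]
evaluations. Its Levenberg--Marquardt variant does so within
$1+\lceil L^2\ln\gamma\rceil+\lceil\gamma^2\eps^{-2}\rceil$ evaluations.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:mult}(iii) and Taylor's formula, each pass through
line~\ref{line:rest} multiplies $\|c\|$ by at most $1-L^{-2}/2$. There are thus
at most $\lceil L^2\ln\sigma\rceil$ passes. We now run the main loop without its
stopping test, and show that the test is met in time.

Let $\Delta=\sqrt{\eps/\sigma}$ and
$N=\lceil\gamma/(\sigma\Delta^3)\rceil
=\lceil\gamma^{3/2}\sqrt d\,\eps^{-3/2}\rceil$. Since
$1/\mu_k\le\sqrt\eps\le\gamma^{-1/2}\sigma\Delta$, the last term of
\eqref{eq:desc} is at most $\kappa\gamma^{-1/2}\sigma(\Delta^3+\|s_k\|^3)$.
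Summing \eqref{eq:desc} and using H\"older's inequality, we get
\[
\frac1N\sum_{k<N}\|s_k\|^3\le\kappa\gamma^{-1/2}\Delta^3,\qquad
\frac1N\sum_{k<N}\|s_k\|\le\kappa\gamma^{-1/6}\Delta .
\]
Also $1/N\le\Delta/\gamma$. By \eqref{eq:track}, some $k<N$ therefore satisfies
\[
\frac{\|s_k\|}{\Delta}+\frac{\|w_k\|}{\sigma\Delta\|s_k\|}
\le\kappa\gamma^{-1/6}.
\]
For this $k$, both $\sigma\|s_k\|^2$ and $\|w_k\|$ are at most
$\kappa\gamma^{-1/3}\eps$. For large $\gamma$, Lemma~\ref{lem:sr1} and
\eqref{eq:res} give $\chi_{k+1}\le\eps$, and \eqref{eq:feas} gives
$\|c_{k+1}\|\le\kappa\gamma^{-1/2}\eps\le\eps$.

In the variant, \eqref{eq:inv} holds for all $k$ by Lemma~\ref{lem:step}, and
$B_k-S_k\succeq\gamma\Pi/2$. So \eqref{eq:desc} gives
$V_{k+1}\le V_k-\gamma\|s_k\|^2/5$. One of the first
$\lceil\gamma^2\eps^{-2}\rceil$ steps has $\|s_k\|\le\kappa\gamma^{-3/2}\eps$,
and we conclude by \eqref{eq:res} and \eqref{eq:feas}.
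\end{proof}

\section{Worst-case problems}\label{sec:lower}

The lower bound rests on three ideas. A known function with a bounded Hessian can
be built into the shape of the polytope, where its third derivative does not
matter. Added to such a function, an unknown quadratic in $O(T\ln T)$ variables
can delay an algorithm for $T$ evaluations while the objective decreases by only
$O(T)$. Finally, a few more variables allow us to replace this quadratic by a new
one many times, slowly enough to keep the Hessian Lipschitz.

The unknown data are chosen by a resisting oracle \cite{ny,cdhs}. The doubling
recursion used below is in the spirit of \cite{km}. In this section $\kappa$ is
an absolute constant, and symbols other than the data of \eqref{pb} are
unrelated to those of Sections~\ref{sec:algo} and~\ref{sec:conv}.

\subsection{Locks and registers}

We first work with tolerance one. A point $y$ of a polytope $Y$ is
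\emph{stationary} for $F$ if $\dist(-\nabla F(y),\calN_Y(y))\le1$. In that case
\begin{equation}\label{eq:test}
\inner{-\nabla F(y)}{y'-y}\le\|y'-y\|\qquad\text{for all }y'\in Y .
\end{equation}
On a product of polytopes, a stationary point is stationary in each block. All
functions below are smooth and defined on the whole ambient space.

A \emph{lock} on $(Y,\Lambda)$, of depth $R$ and capacity $E$, is a pair of
functions $(G,g)$ such that $-R\le G\le0$ and $0\le g\le1$ on $Y$, and
\[
\text{for all }\beta\in[0,E],\text{ every stationary point of }
\Lambda+G-\beta g\text{ has }g\ge\tfrac12 .
\]
A family of locks on the same $(Y,\Lambda)$ is \emph{$Q$-resistant} if, for every
deterministic algorithm that queries $(G,\nabla G)$ at arbitrary points, some
member has $g=0$ and $\nabla g=0$ at the first $Q$ queries made on it. None of
these queries is then stationary for $\Lambda+G$.

A \emph{register} of size $\rho$ and capacity $E$ consists of a polytope $Z$ and
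functions $\Lambda_Z,a,t$, with $0\le a\le1$ on $Z$ and the following property.
If $\alpha\ge0$, $0\le\beta\le E$ and $\alpha+\beta\ge20\rho$, then every
stationary point of $\Lambda_Z-\alpha a-\beta t$ has $t\ge0.8$.

Fix smooth nondecreasing functions $h_0,h,\psi\colon\RR\to[0,1]$ that rise from
$0$ to $1$ on $[0.55,0.6]$, $[0.7,0.8]$ and $[0.6,0.9]$ respectively, with
$\psi'\ge1$ on $[0.7,0.8]$. The next lemma places two locks in series on the same
variables.

\begin{lemma}\label{lem:double}
Let $(G_1,g_1)$ and $(G_2,g_2)$ be locks on $(Y,\Lambda)$ of depth $R$ and
capacity $P=40\rho$. Let $(Z_i,\Lambda_i,a_i,t_i)$, $i=1,2$, be registers of size
$\rho$ and capacity at least $3(R+P+E)\max(\sup h',\sup\psi')$. On
$Y\times Z_1\times Z_2$, define $g=h(t_2)$ and
\begin{equation}\label{eq:double}
G=(1-h(t_1))(G_1-Pg_1a_1)+h(t_1)(G_2-Pg_2a_2-R-P)-P\psi(t_1).
\end{equation}
Then $(G,g)$ is a lock on $(Y\times Z_1\times Z_2,\Lambda+\Lambda_1+\Lambda_2)$
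of depth $2R+3P$ and capacity $E$.
\end{lemma}
\begin{proof}
Put $H_1=G_1-Pg_1a_1$ and $H_2=G_2-Pg_2a_2-R-P$. Then
$-2R-2P\le H_2\le H_1\le0$, which gives the depth. Consider a stationary point
$(y,z_1,z_2)$ of $\Lambda+\Lambda_1+\Lambda_2+G-\beta g$, with $\beta\in[0,E]$.
The gradient in $z_1$ is that of $\Lambda_1-\alpha_1a_1-\beta_1t_1$, for the
numbers
\[
\alpha_1=(1-h(t_1))Pg_1,\qquad \beta_1=h'(t_1)(H_1-H_2)+P\psi'(t_1).
\]
Both are nonnegative, and $\beta_1$ is within the capacity of the register.

If $t_1<0.7$, then $y$ is stationary for $\Lambda+G_1-Pa_1g_1$, so $g_1\ge1/2$
and $\alpha_1\ge20\rho$. If $0.7\le t_1<0.8$, then $\beta_1\ge P$. Either case
contradicts the register property. Hence $h(t_1)=1$, and $y$ is stationary for
$\Lambda+G_2-Pa_2g_2$, so $g_2\ge1/2$. The second register, with weights
$Pg_2\ge20\rho$ and $\beta h'(t_2)$, now gives $t_2\ge0.8$. Thus $g=1$.
\end{proof}

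Let $M_j$ bound $\|D^jG_1\|$ and $\|D^jG_2\|$. Suppose that the $j$th derivatives
of $a_i$, $g_i$, $h(t_1)$ and $\psi(t_1)$ are at most $\kappa\rho^{-j}$ for
$0\le j\le3$. The weights $1-h$ and $h$ in \eqref{eq:double} form a convex
combination, so Leibniz's rule gives
\begin{equation}\label{eq:leibniz}
\|D^jG\|\le M_j+\kappa\sum_{0\le i<j}M_i\rho^{i-j}+\kappa(R+\rho)\rho^{-j},
\qquad0\le j\le3 .
\end{equation}

\subsection{A quadratic lock}

We hide a chain of $T$ pointers in a few matrices. A perturbation of small norm
can make a column invisible to a given set of linear measurements, as in the
lower bounds of \cite{cdd}. The following lemma keeps the total perturbation
small. It is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:select}
Let $\eta>0$. Nested subspaces $V_1\subseteq V_2\subseteq\cdots$ of dimension at
most $p$ are revealed in at most $p$ rounds, together with an orthonormal family
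$(x_{i,j})_j$ in round $i$. They may depend on earlier choices. One can forbid at
most $4p/\eta^2$ indices in each round so that, whichever remaining indices $j_i$
are chosen, the matrix with columns $P_{V_i}x_{i,j_i}$ has norm at most $\eta$.
\end{lemma}

\begin{proposition}\label{prop:quad}
Let $T=2^{\bar\ell+1}-2$ with $\bar\ell\ge1$ an integer. There are
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item a polytope $Y_0$ in dimension at most $\kappa T\ln T$, contained in the
ball of radius $\kappa\sqrt T$ about the origin;
\item a function $\bar\Psi$ with $\|D^j\bar\Psi\|\le\kappa T^{1-j/2}$ on $Y_0$,
for $j=0,1,2$;
\item a $T$-resistant family of locks $(G,g)$ on $(Y_0,\bar\Psi)$, of common
depth $R_*\le\kappa T$ and capacity $40T$, in which $G+R_*$ and $Tg$ are
quadratic forms with Hessians of norm at most $\kappa$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Step 1: variables and stages.}
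For $1\le\ell\le\bar\ell$, put
\[
w_\ell=1+\min(\ell,\bar\ell-\ell),\qquad\rho_\ell=2^{\ell/2}w_\ell .
\]
Then $\sum w_\ell^{-2}\le\kappa$ and $\sum\rho_\ell^2\le\kappa T$. Let
$N=2\cdot10^5\,T$, and index the coordinates of $\RR^N$ modulo $N$. Let
$\Sigma=\{\xi\in\RR^N\mid\xi\ge0,\ \sum\xi_j\le1\}$, and let
$\mathcal V\subset\RR^{2N}$ be a polytope between the centered balls of radii $2$
and $3$.

Each level $\ell$ has two blocks of variables. Such a block $\nu$ is written
$\rho_\ell(\xi_\nu,v_\nu)$ with $(\xi_\nu,v_\nu)\in\Sigma\times\mathcal V$. One
last block is $\rho_{\bar\ell}\,\xi_*$ with $\xi_*\in\Sigma$. Their product $Y_0$
satisfies (i). In the variables $\xi_\nu,v_\nu$, the stationarity tolerance
becomes $\rho_\ell$.

Take a complete binary tree with its root at level $\bar\ell$ and its leaves at
level $0$. Every node of level $\ell\ge1$ has two \emph{stages}, attached to the
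first and second blocks of that level. Order the stages recursively: those of the
left subtree, the first stage of the node, those of the right subtree, then its
second stage. This numbers them $i=1,\ldots,T$. Let $\nu(i)$ be the block of
stage $i$, and put $\nu(T+1)=*$.

\emph{Step 2: the family.}
Define the unit vectors $\omega_{i,j}=(e_j,e_{j+i})/\sqrt2\in\RR^{2N}$. For fixed
$i$ they are orthonormal, and two of them with different pairs $(i,j)$ have inner
product at most $1/2$. A member of the family is specified by the following data.
First come distinct indices $j_0=0,j_1,\ldots,j_T$ for which the vectors
$\omega_{i,j_i}$, $1\le i\le T$, are orthonormal. Then come matrices $U_\nu$ and
a vector $\tilde e$ with $\|\tilde e\|\le1$ and
\begin{equation}\label{eq:mask}
\Big\|U_\nu-\sum_{i:\,\nu(i)=\nu}\omega_{i,j_i}e_{j_{i-1}}^\top\Big\|\le0.03,
\qquad\|\tilde e-e_{j_T}\|\le0.01 .
\end{equation}
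Note that $\|U_\nu\|\le1.03$. For a large absolute constant $K$, fixed below, set
\[
\Lambda_\nu=\tfrac12K\rho_\ell^2\|v_\nu-U_\nu\xi_\nu\|^2,\qquad
G=\sum_\nu\Lambda_\nu-R_*,\qquad g=\inner{\tilde e}{\xi_*}^2,
\]
where $\ell$ is the level of $\nu$ and $R_*=18K\sum\rho_\ell^2$. Then
$-R_*\le G\le0$ and $0\le g\le1$ on $Y_0$, and the bounds in (iii) hold.

\emph{Step 3: an auxiliary lock that depends on the indices.}
Define
\[
\tau_{i,j}=\inner{\omega_{i,j}}{v_{\nu(i)}},\qquad t_i=\tau_{i,j_i},\qquad
a_i=(\xi_{\nu(i)})_{j_{i-1}} .
\]
We claim that, for $K\ge200$ and $i\le T$, the block $\nu(i)$ with
$(\Lambda_{\nu(i)},a_i,t_i)$ is a register of size $\rho=\rho_\ell$ and capacity
$K\rho^2/200$. We drop the indices, writing $e=e_{j_{i-1}}$ and
$\omega=\omega_{i,j_i}$, and put $q=K\rho^2(v-U\xi)$.

At a stationary point, \eqref{eq:test} in the direction $U\xi-v$ gives
$\|q\|\le\beta+\rho$, so $\|v-U\xi\|\le0.01$. Thus $v$ is interior to
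$\mathcal V$, and $\|q-\beta\omega\|\le\rho$. The negative gradient in $\xi$ is
$\alpha e+U^\top q$, which lies within $0.03\beta+1.03\rho$ of $(\alpha+\beta)e$.
We apply \eqref{eq:test} in the direction $e-\xi$, whose norm is at most
$2(1-a)$:
\[
(\alpha+\beta)(1-a)\le2(1-a)(0.03\beta+2.03\rho).
\]
As $\alpha+\beta\ge20\rho$, this forces $\xi=e$. Then $t\ge0.96$, which proves
the claim.

Give each leaf the lock $(0,1)$ on a one-point set. At each node of level $\ell$,
apply Lemma~\ref{lem:double} with $\rho=\rho_\ell$ to the locks of its children
and the registers of its two stages. We ask for capacity $40\rho_{\ell+1}$ below
the root and $400T$ at the root. The depths obey
$R_\ell=2R_{\ell-1}+120\rho_\ell$, so $R_\ell\le\kappa2^\ell$. The registers
therefore need capacity at most $\kappa\rho_\ell^2$, which they have for large
$K$. The root yields a lock $(F,h(t_T))$. Set
\[
\Psi=F-400T\,h(t_T)\,a_{T+1}.
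\]

Consider a stationary point of $\Psi+G-\beta g$ with $0\le\beta\le40T$. The root
lock gives $h(t_T)\ge1/2$, and the gradient of $\beta g$ in $\xi_*$ has norm at
most $80T$. Testing in the direction $e_{j_T}-\xi_*$ gives
\[
200T(1-a_{T+1})\le2(1-a_{T+1})(80T+\rho_{\bar\ell}).
\]
Since $\rho_{\bar\ell}\le T$, we get $\xi_*=e_{j_T}$ and $g\ge1/2$. Thus $(G,g)$
is a lock on $(Y_0,\Psi)$.

\emph{Step 4: a function that does not depend on the indices.}
Let $\bar\Psi$ be given by the same formulas as $\Psi$, with $t_i$ and $a_i$
replaced by
\[
\bar t_i=\sum_j\tau_{i,j}h_0(\tau_{i,j}),\qquad\bar a_1=a_1,\qquad
\bar a_{i+1}=\sum_jh_0(\tau_{i,j})(\xi_{\nu(i+1)})_j .
\]
It is the same function for all members, and it does not depend on $K$. On $Y_0$
we have $\sum_j\tau_{i,j}^2\le9$, so near each point fewer than $30$ terms of
each sum are nonzero. Consecutive $\rho_\ell$ are comparable, and stage $i$ has
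level $\ell-1$ whenever stage $i+1$ has level $\ell\ge2$. Hence
\eqref{eq:leibniz} applies on $Y_0$ at every node. Using
$w_\ell\le(1+\ell-\ell')w_{\ell'}$ for $\ell'\le\ell$, we find that the function
built at a node of level $\ell$ satisfies
\[
M_0\le\kappa2^\ell,\qquad
M_1\le\kappa\sum_{\ell'\le\ell}\frac{2^{\ell'/2}}{w_{\ell'}}
\le\kappa\frac{2^{\ell/2}}{w_\ell},\qquad
M_2\le\kappa\sum_{\ell'\le\ell}w_{\ell'}^{-2}\le\kappa .
\]
This gives (ii). Nodes of level $\ell+2$ or more add no dependence on a block
$\nu$ of level $\ell$; they only form convex combinations. So the gradient of
$\bar\Psi$ in $v_\nu$ has norm at most $\kappa\rho_\ell^2$, with $\kappa$
independent of $K$.

Take a stationary point of $\bar\Psi+G-\beta g$. Testing in the direction
$U_\nu\xi_\nu-v_\nu$ gives $\|v_\nu-U_\nu\xi_\nu\|\le\kappa/K$. We now fix $K$ so
that this is at most $0.01$. By \eqref{eq:mask}, and because
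$\xi_\nu\in\Sigma$,
\[
\tau_{i,j}\le0.5+0.03+0.01<0.55\qquad\text{for all $i$ and all }j\ne j_i .
\]
In a neighborhood of the point, therefore, $\bar t_i=t_ih_0(t_i)$ and
$\bar a_{i+1}=h_0(t_i)a_{i+1}$. The first identity gives $h(\bar t_i)=h(t_i)$ and
$\psi(\bar t_i)=\psi(t_i)$.

Next, $a_{i+1}$ occurs in $\Psi$ only in a product containing $h(t_i)$. This is
clear for $i=T$. If stage $i+1$ has level at least $2$, then $h(t_i)$ is the
factor $g_1$ or $g_2$ in \eqref{eq:double}. If it has level $1$, then $i$ is the
first stage of the same node or of an ancestor, and the term lies in the second
branch of \eqref{eq:double} at that node. Since $hh_0=h$, we conclude that
$\bar\Psi=\Psi$ near the point. By Step 3, $(G,g)$ is a lock on $(Y_0,\bar\Psi)$.

\emph{Step 5: resistance.}
We choose $j_i$ after seeing query $i$, for $i=1,\ldots,T$. Put
$\tilde e_0=e_0$ and
\[
\tilde\omega_i=(I-P_{V_i})\omega_{i,j_i},\qquad
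\tilde e_i=(I-P_{V_i'})e_{j_i}.
\]
Here $V_i$ is spanned by the $v_{\nu(i)}$-components of queries $1,\ldots,i$ and
by the earlier $\tilde\omega_{i'}$ with $\nu(i')=\nu(i)$. The space $V_i'$ is
spanned by the $\xi_{\nu(i+1)}$-components of the same queries.

Apply Lemma~\ref{lem:select}, with $p=2T$ and $\eta=0.01$, separately to the
spaces $V_i$ and to the spaces $V_i'$ of each block. This forbids at most
$16\cdot10^4\,T$ values of $j_i$. Excluding at most $2T$ more makes the $j_i$
distinct and the $j_i+i$ distinct, as Step 2 requires. Some value remains. The
data
\[
U_\nu=\sum_{i:\,\nu(i)=\nu}\tilde\omega_i\tilde e_{i-1}^\top,\qquad
\tilde e=\tilde e_T
\]
satisfy \eqref{eq:mask}, because $2\eta+\eta^2\le0.03$.

The answer to query $i$ is determined by the vectors $U_\nu\xi_\nu$ and
$U_\nu^\top(v_\nu-U_\nu\xi_\nu)$. By the orthogonality just imposed, the terms of
$U_\nu$ with index larger than $i$ contribute to neither. Each answer can thus be
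given in time, and it agrees with the final $G$. Finally, $\tilde e$ is
orthogonal to the $\xi_*$-components of all $T$ queries, so $g$ and $\nabla g$
vanish there.
\end{proof}

\subsection{Reusing the variables}

Let $\varphi_\rho$ be a smooth map that is the identity on the centered ball of
radius $\rho$, takes values in the ball of radius $2\rho$, and satisfies
$\|D^j\varphi_\rho\|\le\kappa\rho^{1-j}$ for $j=1,2,3$. A radial cutoff provides
one in every dimension.

\begin{proposition}\label{prop:reuse}
Let $T$, $Y_0$ and $\bar\Psi$ be as in Proposition~\ref{prop:quad}. Let
$\eps\le1/2$, and let $Q=2^{\ell_*}T\le\eps^{-2}$ with $\ell_*\ge0$ an integer.
There are a box $Z$ in dimension at most $\kappa\ln^2(1/\eps)$ and a
$Q$-resistant family of locks $(G,g)$ on $(Y_0\times Z,\bar\Psi)$ such that, on
the whole space,
\begin{equation}\label{eq:smoothG}
|G|\le\kappa(T^2+Q),\quad\|DG\|\le\kappa(T+Q^{1/3}),\quad
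\|D^2G\|\le\kappa,\quad\|D^3G\|\le\kappa/T .
\end{equation}
\end{proposition}
\begin{proof}
Compose the locks of Proposition~\ref{prop:quad} with $\varphi_{\kappa T}$. They
do not change on $Y_0$, and they remain $T$-resistant. The $j$th derivatives of
$G$ and $Tg$ are now at most $\kappa T^{2-j}$ everywhere, for $0\le j\le3$. Call
this family $\mathcal G_0$.

Let $k=\lceil50\ln(1/\eps)\rceil$. For a sign vector $\pi\in\{\pm1\}^k$ and
$\rho>0$, the data
\[
Z=\frac{\rho}{\sqrt k}[-1,1]^k,\qquad\Lambda_Z=0,\qquad
t(z)=\frac{\inner{\pi}{\varphi_\rho(z)}}{\rho\sqrt k},\qquad a=\frac{1+t}2
\]
form a register of size $\rho$ and unlimited capacity. Indeed, \eqref{eq:test}
towards the vertex $\rho\pi/\sqrt k$ gives $(\alpha/2+\beta)(1-t)\le2\rho$. For
fixed $z$ and uniformly random $\pi$, Hoeffding's inequality bounds the
probability of $t(z)>0.6$ by $e^{-0.045k}<\eps^2$. Hence, for any $\eps^{-2}$ or
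fewer points, some $\pi$ gives $t\le0.6$ at all of them.

For $1\le\ell\le\ell_*$, let $\mathcal G_\ell$ consist of all locks obtained by
Lemma~\ref{lem:double} from two members of $\mathcal G_{\ell-1}$ and two such
registers of size $\varrho_\ell=2^{2(\ell-1)/3}T$. These locks have unlimited
capacity, and depth at most $\kappa2^\ell T$. The first application is legitimate
because $\mathcal G_0$ has capacity $40T=40\varrho_1$. In total we add
$2k\ell_*\le\kappa\ln^2(1/\eps)$ variables.

Leibniz's rule gives $\|D^jG\|\le\kappa T^{2-j}$ on $\mathcal G_1$. For
$\ell\ge2$, \eqref{eq:leibniz} applies on the whole space. Taking $j=0,1,2,3$ in
turn, it shows that the bounds on $\|D^jG\|$ increase at level $\ell$ by at most
$\kappa$ times
\[
2^\ell T,\qquad2^{-2\ell/3}T+2^{\ell/3},\qquad2^{-\ell/3},\qquad
2^{-2\ell/3}/T
\]
respectively. Summing over $\ell$ gives \eqref{eq:smoothG}.

Suppose now that $\mathcal G_{\ell-1}$ is $Q'$-resistant, with $2Q'\le Q$, and
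fix an algorithm for $\mathcal G_\ell$. First answer its queries as if
$G(y,z_1,z_2)$ were $G_1(y)$. This defines an algorithm for
$\mathcal G_{\ell-1}$, so we can choose $(G_1,g_1)$ with $g_1=0$ and
$\nabla g_1=0$ at the first $Q'$ queries. Choose the first sign vector so that
$t_1\le0.6$ at these queries. By \eqref{eq:double}, the answers given are then
correct, whatever the remaining data.

Answer the next $Q'$ queries by \eqref{eq:double} with the term $Pg_2a_2$
omitted. This defines an algorithm that queries $G_2$. We choose $(G_2,g_2)$ with
$g_2=0$ and $\nabla g_2=0$ at those queries, so these answers are correct too.
Finally, choose the second sign vector so that $t_2\le0.6$ at all $2Q'$ queries.
Then $g=h(t_2)$ and its gradient vanish at all of them. Thus $\mathcal G_\ell$ is
$2Q'$-resistant, and $\mathcal G_{\ell_*}$ is the required family.
\end{proof}

\subsection{The lower bound}

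\begin{theorem}\label{th:lower}
There are absolute constants $L_0$ and $\kappa_0$ with the following property.
For $\eps\in(0,1/2]$ and every integer $d\ge\kappa_0\ln^2(1/\eps)$, there is a
nonempty polytope $\Omega=\{x\mid Ax=b,\ l\le x\le u\}$ with $n-m=d$ such that,
for every deterministic algorithm, some problem \eqref{pb} on $\Omega$ satisfies
the following.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item It has one residual and no nonlinear constraint, and the bounds of
Assumption~\ref{as:smooth} hold on all of $\RR^n$ with $L=L_0$.
\item None of the first
$\kappa_0^{-1}\min\{\sqrt{d/\ln d}\,\eps^{-3/2},\eps^{-2}\}$ evaluations is made
at an $\eps$-critical point.
\end{enumerate}
The algorithm may depend on $\Omega$ and $\eps$, start anywhere, and evaluate at
any points of $\RR^n$.
\end{theorem}
\begin{proof}
Take the largest $T=2^{\bar\ell+1}-2\le1/\eps$ for which the dimension bound of
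Proposition~\ref{prop:quad} is at most $d/2$. Take the largest
$Q=2^{\ell_*}T\le\sqrt T\eps^{-3/2}$. For large $\kappa_0$, these numbers exist,
$Q\le\eps^{-2}$, and $Q$ is at least the quantity in (ii). Moreover, the polytope
$Y=Y_0\times Z$ of Proposition~\ref{prop:reuse} lies in dimension less than $d$.
After adding idle variables in $[0,1]$, we may assume that this dimension is
$d-1$. Let $y_0$ denote the $Y_0$-component of $y\in Y$.

\emph{Moving $\bar\Psi$ into the constraints.}
Choose an absolute constant $M$ such that
$\Theta(y_0)=\bar\Psi(y_0)+\frac M2\|y_0\|^2$ is strongly convex on $Y_0$. Choose
$W\in[1,\kappa\sqrt T]$ with $\|\nabla\Theta\|\le W$ on $Y_0$. Let $\hat\Theta$
be the maximum of the tangent planes of $\Theta$ at a finite net of $Y_0$. By
strong convexity and the Hessian bound, a plane that is active at $y_0$ is based
within $\kappa$ times the mesh of $y_0$. For a fine net, its slope is therefore
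within $1/4$ of $\nabla\Theta(y_0)$. Define
\begin{gather*}
\mathcal P=\{(y,\theta)\mid y\in Y,\
\hat\Theta(y_0)\le W\theta\le1+\textstyle\max_{Y_0}\Theta\}\subset\RR^d,\\
F(y,\theta)=W\theta-\tfrac M2\|y_0\|^2+G(y),
\end{gather*}
where $G$ ranges over the family of Proposition~\ref{prop:reuse}. The polytope
$\mathcal P$ does not depend on $G$. On it, $\|(y_0,\theta)\|\le\kappa T$. We
compose the first two terms of $F$ with $\varphi_{\kappa T}(y_0,\theta)$. This
leaves $F$ unchanged on $\mathcal P$ and makes it satisfy \eqref{eq:smoothG}
everywhere.

Suppose that $\dist(-\nabla F,\calN_{\mathcal P})\le1/4$ at $(y,\theta)$. A
normal vector has the form $(\alpha p+q,\,(\alpha'-\alpha)W)$, where
$q\in\calN_Y(y)$, $p$ is a convex combination of active slopes, and
$\alpha,\alpha'\ge0$ with $\alpha\alpha'=0$. The $\theta$-component gives
$W|1-\alpha+\alpha'|\le1/4$. Hence $\alpha'=0$ and $|\alpha-1|\le1/(4W)$, so that
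$\|\alpha p-\nabla\Theta\|\le1/2$. The $y$-component then shows that $y$ is
stationary for $\bar\Psi+G$. An oracle for $F$ can be simulated by one for $G$.
By resistance, for every deterministic algorithm there is thus a member for which
the first $Q$ queries either lie outside $\mathcal P$ or have
$\dist(-\nabla F,\calN_{\mathcal P})>1/4$.

\emph{Scaling.}
Put $\delta=\sqrt{\eps/T}$ and $\tilde F(x)=8\eps\delta\,F(x/\delta)$, with
feasible set $\delta\mathcal P$. The threshold $1/4$ becomes $2\eps$. By
\eqref{eq:smoothG}, the derivatives of $\tilde F$ of orders $0$ to $3$ are at
most $\kappa$ times
\[
\eps\delta(T^2+Q),\qquad\eps(T+Q^{1/3}),\qquad\eps/\delta,\qquad
\eps/(\delta^2T).
\]
Since $\eps T\le1$ and $\eps\delta Q\le1$, all four are bounded by an absolute
constant $\kappa_1$. The residual $r=(2(\tilde F+\kappa_1+1))^{1/2}$ then
satisfies (i). We have $f=\tilde F+\kappa_1+1$, and $(r,J)$ carries the same
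information as $(\tilde F,\nabla\tilde F)$.

\emph{Standard form.}
Write $\delta\mathcal P=\{x\mid\hat Ax\le\hat b\}$ with $\|\hat A\|\le1$, and add
the slack variables $\hat b-\hat Ax\ge0$. This gives $\Omega$, with
$A=(\hat A\ \ I)$ and $n-m=d$. The distance of $-\nabla f$ to a normal cone is
the largest rate of decrease of $f$ along feasible directions of norm at most
one. Adding the slacks multiplies the norm of a feasible direction by at most
$\sqrt2$. So $\chi>\sqrt2\,\eps$ at those of the first $Q$ queries that lie in
$\Omega$, which proves (ii).
\end{proof}

The problems of Theorem~\ref{th:lower} satisfy Assumptions~\ref{as:smooth}
and~\ref{as:reg} for every starting point in $\Omega$. Fix $L\ge L_0$, and let
$\eps\le1/2$ and $d\ge\kappa_0\ln^2(1/\eps)$. By Theorems~\ref{th:upper}
and~\ref{th:lower}, the least worst-case number $N_*(d,\eps)$ of evaluations of a
deterministic algorithm on this class satisfies
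\[
\kappa_0^{-1}\min\Big\{\sqrt{\frac d{\ln d}}\,\eps^{-3/2},\eps^{-2}\Big\}
\le N_*(d,\eps)\le\kappa(L)\min\big\{\sqrt d\,\eps^{-3/2},\eps^{-2}\big\}.
\]

\section*{Conclusion}

Under Assumptions~\ref{as:smooth} and~\ref{as:reg}, a structured SR1 correction
lowers the guarantee from $O(\eps^{-2})$ to $O(\sqrt d\,\eps^{-3/2})$
evaluations. For $d\ge\kappa_0\ln^2(1/\eps)$, no deterministic use of the same
derivatives improves on the better of these two orders by more than a factor
$O(\sqrt{\ln d})$. We have not bounded the cost of the subproblems, and the upper
bound concerns Algorithm~\ref{algo}, not the implementation of \cite{bbd}. The
lower bound needs determinism and a polytope with many facets. Our proofs do not
decide whether it persists for randomized algorithms, or when $\Omega$ is a box.

\appendix
\section{Proof of Lemma~\ref{lem:select}}\label{app}

We use the upper barrier argument of Batson, Spielman and Srivastava \cite{bss}.
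Extending an orthonormal basis from round to round identifies the spaces $V_i$
with subspaces of $\RR^p$. Let $X$ be the sum of the outer products of the
columns chosen so far, and let $\delta=\eta^2/(2p)$. We maintain a number $u$,
equal to $\eta^2/2$ at the start and increased by $\delta$ in each round, such
that
\[
X\prec uI,\qquad\tr(uI-X)^{-1}\le2p/\eta^2 .
\]
In round $i$, put $R=((u+\delta)I-X)^{-1}$ and $z_j=P_{V_i}x_{i,j}$. Forbid the
indices $j$ for which
\[
\frac{z_j^\top R^2z_j}{\delta\tr R^2}+z_j^\top Rz_j\ge1 .
\]
Since $\sum_jz_jz_j^\top\preceq I$, the left-hand sides sum to at most
$1/\delta+\tr R\le4p/\eta^2$. This bounds the number of forbidden indices. For
any other $j$ we have $z_j^\top Rz_j<1$, so $X+z_jz_j^\top\prec(u+\delta)I$. By
the Sherman--Morrison formula,
\begin{align*}
\tr\big((u+\delta)I-X-z_jz_j^\top\big)^{-1}
&=\tr R+\frac{z_j^\top R^2z_j}{1-z_j^\top Rz_j}\\
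&\le\tr R+\delta\tr R^2\le\tr(uI-X)^{-1}.
\end{align*}
The invariant is preserved. After at most $p$ rounds $u\le\eta^2$, so
$\|X\|\le\eta^2$. \qed

\end{document}
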